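# Deep Walkers in No Hurry: Doubly Exponential Lower Bounds for Random-Walk-Based Vertex Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kloepfer, Aviles-Rivero and Heydecker proved that the co-occurrence frequencies of $N$ random walks converge at rate $N^{-1/2}$ whatever the size of the graph. They deduced that, for bounded objectives, the vertex embeddings converge in objective value. We ask how much of this rate survives for the embeddings themselves, taking SkipGram with negative sampling and clipped scores as the objective. Firstly, we construct weighted expanders on $n$ vertices whose $d$-dimensional embeddings converge almost surely to a unique limit, but at rate $N^{-\alpha}$ with $\alpha=2^{-\Omega(nd^{1-o(1)})}$. Secondly, we show that near these graphs every algorithm needs doubly exponentially many random-walk steps to reach a fixed accuracy. Thirdly, we prove that $\alpha\ge 2^{-4nd-1}$ whenever the embeddings converge to a unique exact fit. For $76\le d\le\log n$ and large $n$, the worst-case exponent in this class is therefore $2^{-\Theta(nd)}$.

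## 1 Introduction

Many learning tasks on graphs, such as node classification and link prediction, begin by replacing each vertex with a vector. Techniques such as DeepWalk [2] and node2vec [3] produce these vectors in two stages. They count how often two vertices appear close together in random walks, and then fit the SkipGram model [4] to the counts.

Kloepfer et al. [1] analysed both stages. For the first, they obtained concentration bounds with no explicit dependence on the size of the graph, and used them to choose the number $N$ and length $L$ of the walks. For the second, they showed that the attained objective value converges if the objective is bounded and the optimiser satisfies a continuity assumption. A downstream task, however, receives the vectors. One would therefore like to upgrade their theorem to a rate for the vectors, at least when the optimal embedding is unique. We determine how weak any such rate must be.

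**Contributions.** We work with the clipped SkipGram objective (Section 3), which falls within the assumptions of [1].

- We construct a family of graphs whose embedding problem contains $k$ consecutive squarings. Here $k\ge c\,nd\,e^{-C\sqrt{\log d}}$ for all $d\ge76$ and $n\ge Cd$, and $k\ge c\,nd$ if in addition $d\le\log n$. (Sections 4.1 and 4.2)
- We derive the consequences for convergence. (Section 4.3)
  - On one fixed graph with a unique optimal embedding, the objective value converges with exponent $1/2$, while the embedding converges with exponent exactly $2^{-k-1}$. (Theorem 1)
  - No algorithm and no choice of $N$ and $L$ does better on the family. A fixed accuracy requires $NL>2^{2^{k+1}}$. (Theorem 2)
  - For graphs with a unique exact fit, the exponent of a convergent embedding is at least $2^{-4nd-1}$. (Theorem 3)

## 2 Related Work

**Theoretical Analyses of DeepWalk.** Levy and Goldberg [5] identified the matrix that negative sampling tries to factorise, and Qiu et al. [6] computed its limit for DeepWalk. Rates for the corpus appear in [7] and [1], and limits of the objective in [8]. Positive results for embeddings assume a random graph model [9], [10] or spectral conditions [11]. Hacker and Rieck [12] observed instability experimentally. We know of no earlier lower bound slower than $N^{-1/2}$ for a fixed graph with a unique optimal embedding.

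**Hölder Error Bounds & Comparison to Our Work.** Repeated squaring is the classical source of large Łojasiewicz exponents [13, Example 1]. Related degeneracies occur in bar frameworks of high rigidity order [14], [15].

The closest result is due to Tanigawa [16], who constructed $n\times n$ positive semidefinite completion problems of singularity degree at least $\lfloor(n-1)/3\rfloor$. By Sturm's error bound [17], such convex problems always have Hölder exponent at least $2^{-n}$. We exploit a rank constraint to place about one squaring on each *coordinate* of each vertex. This gives exponents as small as $2^{-n^{2-o(1)}}$. In our setting the observed entries also cannot be chosen freely. As in clipped matrix completion [18], they are determined by the values themselves, and those values must come from a random walk.

We borrow two combinatorial ideas. Induced matchings built from progression-free sets are due to Ruzsa and Szemerédi [19], and such sets also separate products in fast matrix multiplication [20]. The polynomial representation of sparse patterns goes back to [21] and was used for graph embeddings in [22].

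## 3 Formal Description of the Setting

Throughout, $\|\cdot\|$ denotes the largest absolute entry of a matrix or vector, and $\|\cdot\|_{\rm row}$ the largest absolute row sum. The all-ones matrix is $J$.

### 3.1 Generation of the Corpus

Let $G$ be a connected weighted graph on $n$ vertices, with loops allowed, transition matrix $P$ and stationary distribution $\pi$. Fix a window size $T\ge1$ and a walk length $L>T$.

As in [1], a walk $(v_0,\dots,v_{L-1})$ contributes the pairs $(v_j,v_{j+r})$ and $(v_{j+r},v_j)$ for $0\le j<L-T$ and $1\le r\le T$. Let $\mu_N$ be the matrix of relative pair frequencies in the first $N$ of a sequence of independent walks started from $\pi$. It is an average of $N$ bounded i.i.d. matrices with mean

$$\omega_{vc}=\frac1{2T}\sum_{r=1}^T\big(\pi_v(P^r)_{vc}+\pi_c(P^r)_{cv}\big).\tag{1}$$

By the law of the iterated logarithm, almost surely

$$\|\mu_N-\omega\|=O(\rho_N),\qquad \rho_N=\sqrt{(\log\log N)/N}.\tag{2}$$

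### 3.2 Generation of the Vertex Representation

Each vertex has a word vector $z_v\in\mathbb R^d$ and a context vector $y_v\in\mathbb R^d$. The objective depends only on the *score matrix* $X_{vc}=\langle z_v,y_c\rangle$, which ranges over all matrices of rank at most $d$. Comparing score matrices removes the arbitrary choice of basis in $\mathbb R^d$.

Fix the number of negative samples $b>0$, a clipping level $B>|\log b|$ and an exponent $\kappa\in[0,1]$. Let $\sigma$ be the logistic function, and let $[x]=\max(-B,\min(x,B))$, applied entrywise to matrices. For a frequency matrix $\mu$ with row sums $\mu_v$, the noise distribution is $\nu_c=\mu_c^\kappa/\sum_u\mu_u^\kappa$. The objective is

$$F(X,\mu)=\sum_{v,c}\Big(\mu_{vc}\log\sigma([X_{vc}])+b\,\mu_v\nu_c\log\sigma(-[X_{vc}])\Big).\tag{3}$$

Clipping supplies the boundedness assumed in [1, Section 4.3], which the unclipped objective lacks. For $\kappa=0$, (3) is linear in $\mu$ and has exactly the form required there. Exact maximisation satisfies their continuity assumption, because a supremum is 1-Lipschitz in the uniform norm. Clipping also occurs in practice: the Gensim implementation skips updates for scores outside $(-6,6)$.

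The *output* $X_N$ is any measurable choice of a matrix of rank at most $d$ whose value $F(X_N,\mu_N)$ is within $1/N$ of the supremum.

As in [5], the $(v,c)$ summand of (3) is maximal exactly when $[X_{vc}]=[t_{vc}(\mu)]$, where

$$t_{vc}(\mu)=\log\frac{\mu_{vc}}{b\,\mu_v\nu_c}.$$

We call $X$ an *exact fit* for $\mu$ if it has rank at most $d$ and $[X]=[t(\mu)]$. When an exact fit exists, the maximisers of $F(\cdot,\mu)$ are precisely the exact fits. We call $G$ *$d$-determined* if $\omega$ has exactly one exact fit $X_*$. This rules out both model misspecification and tied optima.

**Lemma 1 (Stability of Clipped Scores).** *There is a constant $C_G$ with the following property. If $\mu_N$ and a frequency matrix $\mu'$ are sufficiently close to $\omega$, and $X'$ is an exact fit for $\mu'$, then*

$$\|[X_N]-[X']\|\le C_G\big(\|\mu_N-\mu'\|+N^{-1/2}\big).$$

*Proof.* Put $\eta=\|[X_N]-[X']\|$. Near $\omega$ the row sums are bounded below, so the summands of (3) are uniformly strongly concave on $[-B,B]$. Hence $F(X',\mu')-F(X_N,\mu')\ge c\eta^2$.

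The coefficients in (3) are Lipschitz in $\mu$ near $\omega$, and $\log\sigma$ is 1-Lipschitz. Replacing $\mu'$ by $\mu_N$ therefore changes this difference by at most $C\|\mu_N-\mu'\|\eta$. After the replacement the difference is at most $1/N$. Thus $c\eta^2\le 1/N+C\|\mu_N-\mu'\|\eta$, which gives the claim. ∎

## 4 Theoretical Analysis

Section 4.1 builds a system of inner products that performs many squarings. Section 4.2 turns this system into a graph, and Section 4.3 derives the convergence rates. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $T,b,B$. The constants in $O_G(\cdot)$ may depend on the whole construction.

### 4.1 A Long Chain of Squarings

Call an edge colouring *good* if edges that share a vertex have different colours, and the two ends of an edge see no common colour except that of the edge itself. Given an Euler tour, a *transition* is an ordered pair of colours that appear on consecutive edges.

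**Lemma 2 (Coloured Tours).** *In each of the following cases there is a regular bipartite graph $H$ on $h$ vertices with an Euler tour of length $k$ and a good colouring by at most $\Delta$ colours.*

*(a) $\Delta\ge3$, $h$ is a positive multiple of $2\Delta$, and $k\ge c\,h\Delta e^{-C\sqrt{\log\Delta}}$. Here there are at most $3\Delta$ distinct transitions.*

*(b) $\ell\ge1$, $\Delta\ge8\ell$, $h$ is a positive multiple of $4^\ell$, and $k=\ell h$.*

*Proof.* (a) By Behrend's theorem, choose $S_0\subseteq\{0,\dots,\lfloor(\Delta-3)/6\rfloor\}$ with no three-term progression and $|S_0|\ge c\Delta e^{-C\sqrt{\log\Delta}}$. The set $S=3S_0+\{0,1\}$ lies in $[0,\Delta/2)$. It is also progression-free, because reduction modulo 3 forces the three terms of a progression to have the same residue.

Take two copies of $\mathbb Z_{h/2}$. For $s\in S$, join the left vertex $a$ to the right vertex $a+s$, with colour $a-s\bmod\Delta$. A left vertex $a$ sees the distinct colours $a-S$, and a right vertex $a'$ sees the distinct colours $a'-2S$. A colour common to $a$ and $a+s$ gives $s+s_1\equiv2s_2\pmod\Delta$ with $s_1,s_2\in S$. Both sides lie in $[0,\Delta)$, so $s=s_1=s_2$. The colouring is therefore good.

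For $s\in S_0$, the steps $a\to a+3s+1\to a+1$ form a Hamilton cycle, along which the colour changes alternately by $+2$ and $-1$. Concatenating these cycles at the left vertex $0$ gives an Euler tour of length $h|S_0|$ with at most $2\Delta+|S_0|\le3\Delta$ transitions.

(b) Take the torus $\mathbb Z_{4j}\times\mathbb Z_4^{\ell-1}$, where $h=j4^\ell$. It is connected, bipartite and $2\ell$-regular. Give the edge $\{x,x+e_i\}$ the colour

$$\Big(i,\;x_i\bmod4,\;\sum_{i'\ne i}x_{i'}\bmod2\Big).$$

Edges at one vertex have distinct colours. The two ends of an edge in direction $i$ share exactly one colour of direction $i$. Their colours in any other direction differ in the last component. ∎

Fix such a tour and put $p=4\Delta$. View $\mathbb R^p$ as $\Delta$ blocks of four coordinates, one block per colour.

Each vertex $w$ of $H$ gives two *chain vertices* $w^0,w^1$, on the same side as $w$. Every chain vertex $v$ carries a vector $u_v\in\mathbb R^p$. If the $j$th edge of the tour runs from $w$ to $\bar w$, we fill the block of its colour as follows:

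$$\begin{aligned}w^0&:(x_j,1,0,1),&\qquad \bar w^0&:(\gamma_j,x_j',1,0),\\ w^1&:(1,0,\beta_j,1),&\qquad \bar w^1&:(1,0,1,\zeta_j).\end{aligned}$$

All unfilled blocks are zero. Since the colouring is good, no block is filled twice, and no other block is filled at both ends of this edge. The four inner products across the edge are therefore

$$x_j+\zeta_j,\qquad 1+\beta_j+\zeta_j,\qquad \beta_j+\gamma_j,\qquad x_j\gamma_j+x_j'.\tag{4}$$

We add three kinds of *fixed vertices*:

- $p$ *coordinate vertices*, with vectors $e_1,\dots,e_p$;
- one *guard*, with vector $-\frac1p\sum_ie_i$;
- for each transition $(l,l')$, a *link* whose vector is $+1$ in coordinate 2 of block $l$, $-1$ in coordinate 1 of block $l'$, and zero elsewhere.

Let $U$ be the set of chain and fixed vertices. The following pairs, in either order, are called *measured*:

- **(M1)** any two fixed vertices, possibly equal;
- **(M2)** a chain vertex and the $i$th coordinate vertex, if the $i$th coordinate of the former is a constant ($0$ or $1$) or is the last variable $x_k'$;
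- **(M3)** for $j<k$, the vertex $w^0$ between edges $j$ and $j+1$, and the link of that transition;
- **(M4)** the four pairs across each edge of $H$.

The pair in (M3) has inner product $x_j'-x_{j+1}$.

For $s\in[0,1]$, define $u_v(s)$ by setting

$$x_j=\beta_j=-\gamma_j=-\zeta_j=s^{2^{j-1}},\qquad x_j'=s^{2^j}.$$

The products (4) then equal $0,1,0,0$, and all measured products lie in $[-2,2]$. Only one of them depends on $s$, namely the one that reads $x'_k$. Its value is

$$\tau=s^{2^k}.$$

We keep this relation between $s$ and $\tau$ from now on.

**Lemma 3 (Repeated Squaring).** *Let $0\le\eta\le1$. Give the chain vertices arbitrary vectors $\tilde u_v$ with $\|\tilde u_v\|\le M$, and leave the fixed vertices unchanged. Suppose that every measured product is within $\eta$ of its value under $u(s)$. Then the coordinates of $\tilde u$ in the positions of the $x_j$ satisfy*

$$x_j^{2^{k+1-j}}=\tau+O(\eta)\qquad(1\le j\le k).$$

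*If $s=0$, then also $\tilde u_v=u_v(0)+O(\eta^{1/2^k})$. The constants depend only on $M$, $\Delta$ and the tour.*

*Proof.* By (M2), each coordinate that should be constant is within $\eta$ of that constant. The products in (M4) thus agree with (4) up to $O(\eta)$. Reading them in order gives $\zeta_j=-x_j$, $\beta_j=x_j$, $\gamma_j=-x_j$ and $x_j'=x_j^2$, each up to $O(\eta)$.

By (M3), $x_{j+1}=x_j^2+O(\eta)$. By (M2), $x_k'=\tau+O(\eta)$. All variables are bounded, so iterating proves the first claim. When $s=0$, it follows that every variable is $O(\eta^{1/2^k})$. ∎

### 4.2 Construction of the Graphs

Let $\delta>0$ be small in terms of $T,b,B$. Let $d\ge76$ and $n\ge Cd$, with $C$ large in terms of $\delta$. Set

$$\Delta=\lfloor(d-10)/22\rfloor\ge3,\qquad q=d-p-2\ge18\Delta+8.$$

If $d\le\log n$ and $\Delta\ge8$, use Lemma 2(b) with $\ell=\lfloor\Delta/8\rfloor$. Then $4^\ell\le n^{1/100}$, and there are at most $\Delta^2\le\log^2n$ links. Otherwise use Lemma 2(a).

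In either case, take the largest admissible $h\le\delta n/4$. Then $h\ge\delta n/8$, $|U|\le\delta n$ and $|U|+q+2\le n$. Moreover,

$$k\ge c\,nd\,e^{-C\sqrt{\log d}},\qquad\text{and}\qquad k\ge c\,nd\ \text{ if }d\le\log n.\tag{5}$$

(When $\Delta<8$, the dimension $d$ is bounded, so the second bound follows from the first.)

Our first task is to push every unmeasured pair beyond the clipping level, using only $q$ further dimensions.

**Lemma 4 (Low-Rank Mask).** *There is a symmetric $U\times U$ matrix $K$ of rank at most $18\Delta+8$ that vanishes on measured pairs and is at least $2B+p$ on all other pairs.*

*Proof.* Consider a block of rows and columns in which each row has at most $m$ measured entries. Label the columns by distinct integers. In row $v$, put $\prod_{c'}(c-c')^2$ in column $c$, where $c'$ runs over the measured columns of that row. This entry is zero on measured pairs and a positive integer otherwise. Each row is a polynomial in $c$ of degree at most $2m$, so the block has rank at most $2m+1$.

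We fill $K$ block by block. In the table, the ranks of the off-diagonal blocks include their transposes.

| Block | Entries | Rank at most |
|---|---|---|
| left chain × right chain | polynomials, $m\le2\Delta$ | $8\Delta+2$ |
| chain × links | polynomials, $m\le\Delta/2$ | $2\Delta+2$ |
| chain × (coordinate vertices and guard) | indicator of unmeasured pairs | $8\Delta+2$ |
| left × left and right × right | all ones | $2$ |
| fixed × fixed | zero | $0$ |

Multiplying by $2B+p$ finishes the proof. ∎

Write $K_{vc}=\xi_v^\top Q\xi_c$, where $\xi_v\in\mathbb R^q$ and $Q$ is diagonal with entries $\pm1$. Choose $\varepsilon>0$ with $\varepsilon^2\le\delta$ and $\varepsilon\|\xi_v\|\le\delta$ for all $v\in U$. Extend $U$ to a set of $n$ vertices by adding

- vertices $o_1,\dots,o_q$ with $\xi_{o_i}=\varepsilon e_i$;
- a vertex $o_-$ with $\xi_{o_-}=-\varepsilon e_1$;
- vertices with $\xi=0$, one of which we call $o_0$.

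All new vertices have $u=0$, and every pair that contains a new vertex is declared measured. Put

$$Y(s)_{vc}=\xi_v^\top Q\xi_c+\delta\langle u_v(s),u_c(s)\rangle.$$

Then $|Y(s)_{vc}|\le2\delta$ on measured pairs. On all other pairs $Y(s)_{vc}\ge2B$, since $|\langle u_v,u_c\rangle|\le p$.

**Lemma 5 (Realisation by Random Walks).** *There are symmetric stochastic matrices $P_\tau$ and vectors $a(\tau)\in\mathbb R^n$, both smooth in $\tau\in[0,1]$, with the following properties.*

*(i) The entries of $P_\tau$ lie in $[1/(2n),C/n]$, and its non-trivial eigenvalues lie in $[-1/2,1/2]$.*

*(ii) $\|P_\tau-P_0\|_{\rm row}=O(\tau/n)$ and $\|a(\tau)-a(0)\|=O(\tau/n)$.*

*(iii) The matrix $X(s)_{vc}=a_v(\tau)+a_c(\tau)+Y(s)_{vc}$ is an exact fit for the co-occurrence matrix $\omega_\tau$ of $P_\tau$. Its entries lie in $(-B,B)$ on measured pairs and exceed $B$ on all other pairs.*

*(iv) $a_{o_1}+a_{o_-}\ne2a_{o_0}$ for every $\tau$.*

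*Proof.* Let $E_{vc}=\exp\min(Y(s)_{vc},2B)$. This matrix depends on $s$ only through two entries, both equal to $e^{\delta\tau}$. Its entries lie in $[1/2,e^{2B}]$. Each row has at most $\delta n$ unmeasured entries, so

$$\frac1n\sum_c|E_{vc}-1|=O(\delta).\tag{6}$$

*Step 1: scaling.* By Sinkhorn's theorem, there is a unique positive vector $g$ such that $W_{vc}=g_vE_{vc}g_c/n$ is doubly stochastic. Equivalently,

$$\frac1{g_v}=\frac1n\sum_cE_{vc}g_c.\tag{7}$$

Let $\bar g$ be the mean of $g$. By (7), $g_v\bar g\in[e^{-2B},2]$. Averaging over $v$ bounds $\bar g$ above and below, and hence bounds every $g_v$. Now (6) and (7) give $g_v\bar g=1+O(\delta)$. Averaging again yields $g_v=1+O(\delta)$.

The symmetric matrix $D=W-J/n$ therefore has zero row sums and satisfies

$$\|D\|_{\rm row}=O(\delta),\qquad -O(\delta)/n\le D_{vc}\le O(1)/n.$$

The Jacobian of the row sums of $W$ with respect to $\log g$ is $I+W$. Since $(I+J/n)^{-1}=I-J/(2n)$, we have $\|(I+W)^{-1}\|_{\rm row}\le2$ for small $\delta$. The partial derivative of each row sum with respect to $\tau$ is $O(1/n)$. By the implicit function theorem, $g$ is smooth in $\tau$, with

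$$\|\partial_\tau\log g\|=O(1/n),\qquad\|\partial_\tau D\|_{\rm row}=O(1/n).$$

*Step 2: inverting the window.* Consider the map $R\mapsto TD-\sum_{r=2}^TR^r$ on symmetric matrices with zero row sums. For small $\delta$, it maps the $\|\cdot\|_{\rm row}$-ball of radius $2T\max_\tau\|D\|_{\rm row}$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $R$ is smooth in $\tau$, with $\|R\|_{\rm row}=O(\delta)$ and $\|\partial_\tau R\|_{\rm row}=O(1/n)$.

The inequality $\|R^r\|\le\|R\|_{\rm row}^{r-1}\|R\|$ gives first $\|R\|\le2T\|D\|=O(1/n)$, and then $\|R-TD\|=O(\delta/n)$. Hence $P_\tau=J/n+R$ satisfies (i). Since $JR=RJ=0$, we have $\frac1T\sum_{r=1}^TP_\tau^r=W$. By (1), $\omega_\tau=W/n$.

*Step 3: the exact fit.* Put $a_v=\log g_v-\frac12\log b$. Then (ii) holds. The row sums of $\omega_\tau$ are uniform, so

$$t_{vc}(\omega_\tau)=a_v+a_c+\min(Y(s)_{vc},2B).$$

Here $a_v+a_c=-\log b+O(\delta)$ and $|\log b|<B$. On measured pairs, therefore, $t_{vc}=X(s)_{vc}\in(-B,B)$. On all other pairs, $X(s)_{vc}\ge t_{vc}>B$. The rank of $X(s)$ is at most $d$, because $X(s)_{vc}=f_v^\top\Lambda f_c$ with

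$$f_v=(1,a_v,\xi_v,u_v(s))\in\mathbb R^d,\qquad\Lambda=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus Q\oplus\delta I_p.\tag{8}$$

This proves (iii).

For (iv), note that row $o_0$ of $Y$ is zero, while rows $o_1$ and $o_-$ are non-constant and opposite to each other. By (7) and the strict Cauchy–Schwarz inequality, $1/(g_{o_1}g_{o_-})>\bar g^2=1/g_{o_0}^2$. ∎

Let $G_\tau$ be the undirected graph with weight matrix $nP_\tau$. Let $A_0=\{o_0,o_-,o_1,\dots,o_q\}$, and let $A$ consist of $A_0$ and the coordinate vertices. By (iv), the vectors $(f_v)_{v\in A_0}$ span the first $q+2$ coordinates. Hence $(f_v)_{v\in A}$ is a basis of $\mathbb R^d$.

Let $v_j$ be the chain vertex that holds $x_j$, and let $c_j$ be the coordinate vertex for the position of $x_j$. Suppose that a score matrix $X$ has linearly independent rows indexed by $A$. Expand row $v_j$ in terms of these rows, and let $\theta_j(X)$ be the coefficient of row $c_j$. Equivalently, $\theta_j(X)$ is the coefficient of $z_{c_j}$ when the word vector $z_{v_j}$ is expanded in the basis $(z_v)_{v\in A}$.

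The next lemma controls *all* near-exact fits, including non-symmetric ones and ones far from $X(s)$.

**Lemma 6 (Structure of Near-Exact Fits).** *There is $\eta_0>0$ such that the following holds uniformly in $s\in[0,1]$. Suppose that $X$ has rank at most $d$ and $\|[X]-[X(s)]\|\le\eta\le\eta_0$. Then each $\theta_j(X)$ is defined, and*

$$\theta_j(X)^{2^{k+1-j}}=\tau+O_G(\eta),\tag{9}$$

$$X_{v_1c_1}=X(s)_{v_1c_1}+\delta\big(\theta_1(X)-s\big)+O_G(\eta).\tag{10}$$

*If $s=0$, then $\|X-X(0)\|=O_G(\eta^{1/2^k})$, and in a suitable basis $z_v=f_v+O_G(\eta^{1/2^k})$ for all $v$.*

*Proof.* The data in (8) are continuous in $s$, so the constants below are uniform by compactness. For small $\eta_0$, Lemma 5(iii) shows that every entry of $X$ exceeds $-B$, and that $|X_{vc}-X(s)_{vc}|\le\eta$ on measured pairs.

*Non-chain vertices.* All pairs in $A\times A$ are measured, so this $d\times d$ block of $X$ is invertible. We may therefore choose bases in which $X_{vc}=z_v^\top\Lambda y_c$ and $z_v=f_v$ for $v\in A$.

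A non-chain vertex $c$ is measured against all of $A$. This gives $y_c=f_c+O_G(\eta)$, in particular for $c\in A$. It then gives $z_c=f_c+O_G(\eta)$.

*Chain vertices stay bounded.* Let $v$ be a chain vertex, put $\epsilon_v=\eta(1+\|z_v\|)$, and let $\hat z_v$ denote the last $p$ coordinates of $z_v$. For every non-chain vertex $c$,

$$X_{vc}=z_v^\top\Lambda f_c+O_G(\epsilon_v).$$

The pairs with $c\in A_0$ are measured, so the first $q+2$ coordinates of $z_v-f_v$ are $O_G(\epsilon_v)$. For a fixed vertex $c$, the inequality $X_{vc}>-B$ now gives

$$\langle\hat z_v,u_c\rangle\ge-O_G(1+\epsilon_v).$$

The coordinate vertices bound each coordinate of $\hat z_v$ from below, and the guard bounds their sum from above. Thus $\|z_v\|=O_G(1+\eta\|z_v\|)$, and so $\|z_v\|=O_G(1)$ for small $\eta_0$. The same argument applies to $y_v$ and its last $p$ coordinates $\hat y_v$.

*Reduction to the chain.* The first $q+2$ coordinates of every $z_v$ and $y_v$ are now within $O_G(\eta)$ of those of $f_v$. On measured pairs it follows that

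$$\langle\hat z_v,\hat y_c\rangle=\langle u_v(s),u_c(s)\rangle+O_G(\eta).$$

Apply Lemma 3 twice: once with $\hat z$ on the left chain vertices and $\hat y$ on the right, and once with the roles exchanged. Since $z_v=f_v$ on $A$, the coefficient $\theta_j(X)$ is exactly the coordinate of $\hat z_{v_j}$ in the position of $x_j$. This proves (9) and the statements for $s=0$. Expanding $z_{v_1}^\top\Lambda y_{c_1}$ gives (10). ∎

### 4.3 Convergence Rates of Vertex Representations

We can now prove the main results. The graph $G_0$ has weights in $[1/2,C]$ and absolute spectral gap at least $1/2$. Its stationary distribution is uniform, so the usual uniform choice of starting vertices introduces no bias.

**Theorem 1 (Slow Convergence on a Fixed Graph).** *Let $d\ge76$ and $n\ge Cd$. Let $k$ be the tour length, which satisfies (5), and put $\alpha=2^{-k-1}$. The graph $G_0$ is $d$-determined, with $X_*=X(0)$. For every fixed $L>T$ and every choice of outputs $X_N$, the following hold.*

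*(i) Almost surely, $\limsup_{N\to\infty}\rho_N^{-1}|F(X_N,\mu_N)-F(X_*,\omega_0)|<\infty$.*

*(ii) Almost surely,*

$$0<\limsup_{N\to\infty}\Big(\frac N{\log\log N}\Big)^{\alpha}\,\|X_N-X_*\|<\infty.$$

*(iii) $\liminf_{N\to\infty}\mathbb P\big(\|X_N-X_*\|\ge cN^{-\alpha}\big)>0$.*

*Statement (ii) also holds for the word vectors alone, with the error $\inf_\Gamma\max_v\|\Gamma z_v-z_v^*\|$. Here $z_v$ and $z_v^*$ are word vectors of $X_N$ and $X_*$, and $\Gamma$ ranges over all linear maps of $\mathbb R^d$.*

*Proof.* Lemma 6 with $s=\eta=0$ shows that $X(0)$ is the only exact fit. Part (i) follows from (2), because $F(X,\mu)$ is Lipschitz in $\mu$ near $\omega_0$, uniformly in $X$. The upper bounds in (ii), for both errors, follow from (2) and Lemmas 1 and 6 with $s=0$.

For the lower bounds, we show that the corpus sometimes resembles that of a graph $G_\tau$. Let $\mathcal H$ be the linear span of the possible values of $\mu_1-\omega_0$. The covariance of $\mu_1$ is non-degenerate on $\mathcal H$. Every $P_\tau$ has positive entries, so the same walks are possible on all the graphs $G_\tau$. Hence $\omega_\tau-\omega_0\in\mathcal H$ for every $\tau$, and so

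$$\dot\omega:=\partial_\tau\omega_\tau|_{\tau=0}\in\mathcal H.$$

By the multivariate law of the iterated logarithm, there is $\lambda>0$ such that $\lambda\dot\omega$ is almost surely a limit point of $(\mu_N-\omega_0)/\rho_N$. Along a subsequence, therefore,

$$\|\mu_N-\omega_{\lambda\rho_N}\|=o(\rho_N).$$

Also $N^{-1/2}=o(\rho_N)$. Lemma 1 and (9), applied with $\tau=\lambda\rho_N$, give

$$\theta_j(X_N)^{2^{k+1-j}}=(\lambda+o(1))\rho_N\tag{11}$$

along this subsequence. On the other hand, (10) with $s=0$ gives

$$\|X_N-X_*\|\ge\delta|\theta_1(X_N)|-O_G\big(\|\mu_N-\omega_0\|+N^{-1/2}\big).\tag{12}$$

Since $\rho_N^{1/2^k}=((\log\log N)/N)^\alpha$, equations (11) and (12) prove (ii).

For the word vectors we may take $z_v^*=f_v$, evaluated at $s=0$, since a change of basis only affects constants. Suppose that $\max_v\|\Gamma z_v-f_v\|=e$. The expansion of $z_{v_1}$ in the basis $(z_v)_{v\in A}$ has bounded coefficients by Lemma 6. Apply $\Gamma$ to this expansion and read off the position of $x_1$. This gives $\theta_1(X_N)=O_G(e)$, so (11) again yields the lower bound.

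For (iii), fix any $\lambda>0$. By the central limit theorem, the event

$$\|\sqrt N(\mu_N-\omega_0)-\lambda\dot\omega\|<1$$

has probability bounded away from zero for large $N$. On this event, and for large $N$, we have $\|\mu_N-\omega_{\lambda/\sqrt N}\|\le2/\sqrt N$. Lemma 1 and (9) then give

$$\theta_1(X_N)^{2^k}\ge(\lambda-C')/\sqrt N,$$

where $C'$ depends on the construction but not on $\lambda$. Take $\lambda=C'+1$ and use (12). ∎

**Remark.** The slow convergence affects a constant fraction of the vertices. Since $H$ is regular, the first half of its Euler tour departs from at least $h/2\ge cn$ different vertices. By (11), each of these gives a word vector with a coordinate $\theta_j$ whose convergence exponent is at most $2^{-k/2}$.

The next result shows that neither a different optimiser nor a different choice of $N$ and $L$ removes the obstruction.

**Theorem 2 (Lower Bound for All Algorithms).** *In the setting of Theorem 1, fix any $N\ge1$, any $L>T$ and any starting distribution, and put $\tau=(NL)^{-1/2}$. Let $\hat X$ be any possibly randomised function of the $N$ walks. On at least one of the graphs $G_0$ and $G_\tau$, with probability at least $1/4$,*

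$$\|\hat X-X\|\ge c\,(NL)^{-\alpha}\quad\text{for every optimal score matrix }X\text{ of that graph.}$$

*Here $c$ depends only on $T,b,B$. In particular, the error is at least $c/2$ whenever $NL\le2^{2^{k+1}}$.*

*Proof.* We have $s=\tau^{1/2^k}=(NL)^{-\alpha}\ge\tau$. An optimal $X$ for $G_\tau$ satisfies $[X]=[X(s)]$, so Lemma 6 with $\eta=0$ gives $\theta_1(X)=\pm s$. By (10) and Lemma 5(ii),

$$X_{v_1c_1}=X(0)_{v_1c_1}\pm\delta s+O(\tau/n).$$

Since $n$ is large, every such $X$ satisfies $\|X-X_*\|\ge\delta s/2$.

By Lemma 5, the Kullback–Leibler divergence between corresponding rows of $P_\tau$ and $P_0$ is at most

$$\sum_c\frac{(P_\tau-P_0)_{vc}^2}{(P_0)_{vc}}\le2n\|P_\tau-P_0\|_{\rm row}^2=O(\tau^2/n).$$

By the chain rule, the divergence between the two laws of all the walks is $O(NL\tau^2/n)=O(1/n)\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

Consider the event $\|\hat X-X_*\|<\delta s/4$. Either it fails with probability at least $1/4$ on $G_0$, or it holds with probability at least $1/4$ on $G_\tau$. In both cases the claim follows with $c=\delta/4$. ∎

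Finally, we show that the construction is close to the worst possible.

**Theorem 3 (Guaranteed Convergence Rate).** *Let $G$ be any $d$-determined graph on $n$ vertices. Almost surely on the event that the sequence $(X_N)$ is bounded,*

$$\limsup_{N\to\infty}\Big(\frac N{\log\log N}\Big)^{2^{-4nd-1}}\|X_N-X_*\|<\infty.$$

*Proof.* By (2) and Lemma 1, $\|[X_N]-[X_*]\|=O_G(\rho_N)$ for large $N$. Every limit point of $(X_N)$ is therefore an exact fit, so boundedness gives $X_N\to X_*$.

Suppose first that $X_*$ has rank less than $d$. Then no entry has absolute value at least $B$, since moving that entry further from zero would give a second exact fit. Hence $\|X_N-X_*\|=O_G(\rho_N)$.

Now suppose that $X_*$ has rank $d$, and choose $d$ independent rows. Every matrix of rank at most $d$ near $X_*$ factors uniquely as $X=Z_1Z_2$. Here $Z_2$ consists of the chosen rows of $X$, and the corresponding rows of $Z_1$ form the identity. The $m=2nd-d^2$ remaining entries of the factors depend continuously on $X$, and $X$ is a polynomial of degree at most two in them.

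Let $\Phi$ be the maximum of the polynomials

$$X_{vc}-[X_*]_{vc}\quad\text{for }[X_*]_{vc}<B,\qquad\quad [X_*]_{vc}-X_{vc}\quad\text{for }[X_*]_{vc}>-B.$$

We have $\Phi\le0$ only at exact fits, so $\Phi>0$ on a punctured neighbourhood of the factors of $X_*$. Near $X_*$ we also have $\Phi\le\|[X]-[X_*]\|$.

Kollár's inequality applies with exponent at most $2^{m-1}2^m\le16^{nd}$. It gives $\|X_N-X_*\|^{16^{nd}}=O_G(\rho_N)$, which is the claim. ∎

## 5 Conclusion

We determined how far the convergence theorem for vertex representations in [1] can be strengthened for clipped SkipGram. Among $d$-determined graphs whose embeddings converge, the worst-case exponent $\alpha$ satisfies

$$c\,nd\,e^{-C\sqrt{\log d}}\le\log_2(1/\alpha)\le4nd+1$$

for $d\ge76$ and $n\ge Cd$. The lower bound improves to $c\,nd$ when $d\le\log n$. The size-independent rate of the corpus therefore does not pass to the embeddings, even with rapid mixing, a stationary start, an exact model and a unique optimum.

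These are worst-case statements about specially weighted graphs, and the construction uses the saturation of the bounded objective in an essential way. We make no claim about typical graphs, unweighted graphs or the unclipped objective.

## Appendix: Cited Mathematical Results

**Behrend's Theorem [23].** There is an absolute constant $C$ such that, for every $M\ge1$, the set $\{0,\dots,M-1\}$ has a subset of size at least $Me^{-C\sqrt{\log M}}$ with no non-constant three-term arithmetic progression.

**Sinkhorn's Theorem [24].** For a square matrix $E$ with positive entries, there are positive diagonal matrices $D_1,D_2$ such that $D_1ED_2$ is doubly stochastic. They are unique up to $(D_1,D_2)\mapsto(\lambda D_1,\lambda^{-1}D_2)$. For symmetric $E$, it follows that exactly one choice has $D_1=D_2$.

**Multivariate Law of the Iterated Logarithm [25].** Let $S_N$ be the partial sums of bounded i.i.d. random vectors in a finite-dimensional Euclidean space, with mean zero and identity covariance. Almost surely, the sequence $S_N/\sqrt{2N\log\log N}$ is bounded and its set of limit points is the closed unit ball.

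**Kollár's Inequality [13, Theorem 4].** Let $\Phi$ be the maximum of finitely many real polynomials of degree at most $e$ in $m$ variables. Suppose that $\Phi>0$ on a punctured neighbourhood of $0$. Then, for some $c>0$ and all $x$ near $0$,

$$\Phi(x)\ge c\,\|x\|^{\binom{m-1}{\lfloor(m-1)/2\rfloor}e^m}.$$
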